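\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\CB}{\mathbf{CB}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{Action-Manipulation Attacks Against UCB: The Exact Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adversary who can replace the actions of a bandit algorithm can steer it to a target arm. Liu and Lai showed that $\mathcal{O}(\log T)$ replacements in $T$ rounds suffice against the Upper Confidence Bound (UCB) algorithm, with a coefficient at least quadratic in the number of arms. In this paper, we determine the minimum cost. Suppose that rewards are $\sigma^2$-sub-Gaussian, that $m$ other arms are at least as good as the target, and that the target exceeds the worst arm by $\Delta>0$. Then the minimum cost is $9m\sigma^2\log T/\Delta^2$ plus an asymptotically Gaussian term of order $\sqrt{\log T}$, whose variance we find. We give an attack that achieves both terms and knows neither the mean rewards nor $T$. If no arm is tied with the target, then with high probability it pays only an additive constant more than a clairvoyant attacker who sees all rewards in advance. If the target is the worst arm, the same attack succeeds at a cost of order $T^{2/3}(\log T)^{1/3}$, again with the optimal leading constant.
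\end{abstract}

\begin{IEEEkeywords}
Stochastic bandits, action manipulation, UCB, optimal attack cost.
\end{IEEEkeywords}

\section{Introduction}
Multi-armed bandit algorithms often act through channels that a third party can tamper with. A basic measure of their security is the least amount of tampering that lets this party dictate their decisions. We study this quantity for the UCB algorithm~\cite{bubeck}.

Most earlier work concerns attacks on the rewards. Jun et al.~\cite{jun} drive UCB to a target arm with perturbations of total size $\mathcal{O}(\log T)$, and Liu and Shroff~\cite{shroff} treat users whose algorithm is unknown. Zuo~\cite{zuo} shows that the right order for UCB is $\sqrt{\log T}$, up to $\log\log T$ factors. Xu et al.~\cite{xu} attack bounded rewards without observing the user. Zeng et al.~\cite{zeng} consider an offline attacker who knows $T$ and inserts fake records, with rewards of its choice from a known interval, into the initial data of UCB. When the target mean is well above the lower end of the interval, they bound the cost from above and below at the order $K\log T$, where $K$ is the number of arms. When it is at or near the lower end, they find the exact leading term, of order $T^{2/3}(K\log T)^{1/3}$. For the complementary problem of defense, see~\cite{wang}.

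Action-manipulation attacks are due to Liu and Lai~\cite{liulai}. Here the attacker cannot choose any reward. It can only substitute one arm for another, at unit cost, and it has to learn which substitutions are useful. The lower confidence bound (LCB) attack of~\cite{liulai} sends each non-target pull to the arm that appears to be the worst. If the target mean exceeds the worst mean by $\Delta>0$, their main theorem bounds the cost by a quantity whose leading term is at least
\[
(K-1)(3+2\sqrt K)^2\,\frac{\sigma^2\log T}{\Delta^2}.
\]
If the target is the worst arm, they show that a logarithmic budget leaves order $T^\alpha$ non-target pulls, for $\alpha<9/(64K)$. The model was later extended to reinforcement learning~\cite{liurl} and to linear contextual bandits~\cite{liulin}. To our knowledge, the minimum cost of action manipulation against UCB has not been determined.

In this paper, we determine it, using a single strategy that we call the selective confidence bound (SCB) attack. Let $m$ be the number of non-target arms that are at least as good as the target.
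\begin{itemize}
\item If $\Delta>0$, the SCB attack obtains $T-\mathcal{O}(\log T)$ target pulls at a cost of at most $(9m+o(1))\sigma^2\log T/\Delta^2$ (Theorem~\ref{thm:upper}).
\item If, in addition, no arm is tied with the target, this cost is optimal up to an \emph{additive constant}. The comparison is with an attacker who knows the means, the horizon and the future rewards, and who only needs a fixed fraction of the pulls (Theorem~\ref{thm:add}). This is our main result.
\item The minimum cost obeys a central limit theorem. This gives, to second order, the budget needed for any prescribed probability of success (Theorem~\ref{thm:clt}).
\item If the target is the worst arm, the SCB attack still succeeds, and its sublinear cost has the optimal leading term (Theorem~\ref{thm:worst}). A budget of order $\log T$ then buys only order $(\log T)^{3/2}/\sqrt{\log\log T}$ target pulls (Corollary~\ref{cor:worst}).
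\end{itemize}

Several ingredients are borrowed. Redirection to the smallest lower confidence bound is from~\cite{liulai}. Confidence intervals of iterated-logarithm width are standard; see~\cite{lil}. Lower bounds that compare indices at a late pull of the target appear in~\cite{liulai,zuo,zeng}. Promotion of the target is used in~\cite{xu,zeng}. In particular, the leading term in Theorem~\ref{thm:worst}(a), and its $2:1$ split between promotion and suppression, are those found in~\cite{zeng} for offline injection, with the spread of the means in place of the reward range. Our contribution in that case is to reach this value online, by substitutions alone, with unknown means and horizon, and to find the cost of smaller numbers of target pulls.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:attack} presents the attack and the results. Section~\ref{sec:num} compares the constants on two examples, and Section~\ref{sec:con} concludes. All proofs are in the appendices.

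\section{Model}\label{sec:model}
We use the model of~\cite{liulai}. There are $K\ge2$ arms, and arm $i$ has a $\sigma^2$-sub-Gaussian reward distribution with mean $\mu_i$. The parameter $\sigma>0$ is public. Write $\Delta_{i,j}=\mu_i-\mu_j$. Arm $K$ is the target, $O$ is a best arm, and $W$ is the worst arm. We assume that $W$ is unique, which is also needed for the bound of~\cite{liulai} to be finite. Set
\[
\Delta=\Delta_{K,W},\qquad D=\Delta_{O,W},\qquad H=\{i\ne K:\mu_i\ge\mu_K\},\qquad m=|H|,
\]
and let $v^2$ be the variance of arm $W$. We say that there is a \emph{tie} if $\mu_i=\mu_K$ for some $i\neq K$.

In round $t$ the user selects an arm $I_t$. The attacker sees it and selects an arm $I_t^0$. Both then observe a reward $r_t$ drawn from arm $I_t^0$. Let $N_i(t)$ be the number of rounds $s\le t$ with $I_s=i$, and let $\hat\mu_i(t)$ and $\bar\mu_i(t)$ be the averages of $r_s$ and of $\mu_{I_s^0}$ over these rounds. The user pulls each arm once. For $t>K$ it selects the arm with the largest index
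\begin{equation}\label{eq:ucb}
u_i(t)=\hat\mu_i(t-1)+3\sigma\sqrt{\frac{\log t}{N_i(t-1)}},
\end{equation}
with a fixed rule for equal indices. The attack cost is $C(T)=|\{t\le T:I_t^0\ne I_t\}|$, and $C_i(T)$ is the part incurred in rounds with $I_t=i$.

To compare different attacks on one probability space, we draw the rewards in advance. Let $(X_{i,j,k})$ be a table of independent variables, where $X_{i,j,k}$ has the distribution of arm $j$. The $k$-th round with $(I_t,I_t^0)=(i,j)$ yields the reward $X_{i,j,k}$. For any attacker who uses only past observations, this produces the correct law of the interaction. Let $N_{i,j}(t)$ count the rounds $s\le t$ with $(I_s,I_s^0)=(i,j)$, and let $Z_{i,j}(n)=\sum_{k\le n}(X_{i,j,k}-\mu_j)$. Then
\begin{equation}\label{eq:table}
N_i(t)\hat\mu_i(t)=\sum_{j=1}^K\big[\mu_jN_{i,j}(t)+Z_{i,j}(N_{i,j}(t))\big].
\end{equation}
Given the table, a sequence $(I_1^0,\dots,I_T^0)$ determines the whole run. Define the \emph{clairvoyant cost}
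\begin{equation}
C^*(M,T)=\min\big\{C(T):(I_1^0,\dots,I_T^0)\in\{1,\dots,K\}^T,\ N_K(T)\ge M\big\},
\end{equation}
with $\min\emptyset=\infty$. This random variable depends only on the table. Any attack, whatever it knows, pays at least $C^*(M,T)$ whenever it obtains $M$ target pulls.

The bandit is fixed throughout. Constants, including those in $\mathcal{O}(\cdot)$, and the rates in $o(\cdot)$ are deterministic. They may depend on the means, on $\sigma$, and on the parameters of the statement at hand.

\section{Attack on UCB and Cost Analysis}\label{sec:attack}

\subsection{Attack strategy}
Fix $\delta\in(0,1/2)$. For real $n\ge1$, let
\begin{equation}
g(n)=4\sigma^2\log\frac{8K^2(\log_2 2n)^2}{\delta},\qquad \CB(n)=\sqrt{\frac{g(n)}{n}}.
\end{equation}
The function $g$ is increasing and of order $\log\log n$. The function $\CB$ is decreasing, since $ng'(n)\le8\sigma^2/\log2<g(1)$.

Let $N_j^0(t)$ be the number of rounds $s\le t$ with $I_s^0=j$, and let $\hat\mu_j^0(t)$ be the average reward in these rounds. In round $t>K$ the attacker uses the bounds
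\[
L_j(t)=\max_{K\le s<t}\big\{\hat\mu_j^0(s)-\CB(N_j^0(s))\big\},\qquad
U_j(t)=\min_{K\le s<t}\big\{\hat\mu_j^0(s)+\CB(N_j^0(s))\big\},
\]
and the estimate $\hat D_t=\max_jU_j(t)-L_K(t)$. An arm $i\ne K$ is \emph{low} in round $t$ if $U_i(t)<L_K(t)$. It is \emph{high} if it is not low and $L_i(t)>U_K(t)$. Otherwise it is \emph{unresolved}. The attack is given in Algorithm~\ref{alg}.

\begin{algorithm}[htb]
\caption{SCB attack strategy}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Target arm $K$, parameters $\sigma$ and $\delta$.
\STATE Leave the first $K$ rounds unchanged, and set $P=0$.
\FOR{$t=K+1,K+2,\dots$}
\STATE Observe $i=I_t$.
\IF{$i\ne K$}
\IF{$i$ is low, or $i$ is unresolved and $N_i(t)$ is a perfect cube}
\STATE \emph{Pass:} $I_t^0=i$.
\ELSE
\STATE \emph{Suppress:} $I_t^0=\arg\min_jL_j(t)$.
\ENDIF
\ELSIF{all non-target arms are high and $P^3\hat D_t^2<18(K-1)\sigma^2N_K(t)^2\log N_K(t)$}
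\STATE \emph{Promote:} $I_t^0=\arg\max_jU_j(t)$, and increase $P$ by one.
\ELSE
\STATE \emph{Pass:} $I_t^0=K$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The idea is as follows. UCB abandons the arms below the target by itself, so attacking them is wasteful. The occasional passes identify these arms while barely disturbing the others. An arm in $H$ is made to look like the worst arm. After $n$ pulls its index is about $\mu_W+3\sigma\sqrt{\log T/n}$, which reaches $\mu_K$ when $n$ equals
\begin{equation}
n_T=\frac{9\sigma^2\log T}{\Delta^2}.
\end{equation}
If the target is itself the worst arm, suppression is not enough, and the attacker also makes the target look slightly better than it is.

\subsection{Cost analysis}
We work on the event $\cE=\cE_1\cap\cE_2$, where
\begin{align*}
\cE_1&=\big\{\forall i,j,\ \forall n\ge1:\ |Z_{i,j}(n)|\le\sqrt{ng(n)}\big\},\\
\cE_2&=\big\{\forall i,\ \forall t\ge K:\ |\hat\mu_i^0(t)-\mu_i|\le\CB(N_i^0(t)),\ \ |\hat\mu_i(t)-\bar\mu_i(t)|\le\CB(N_i(t))\big\}.
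\end{align*}
The event $\cE_1$ concerns only the table, while $\cE_2$ concerns the run of Algorithm~\ref{alg}.

\begin{lem}\label{lem:conc}
$\PP(\cE)\ge1-\delta$.
\end{lem}
\begin{proof}See Appendix~\ref{app:conc}.\end{proof}

The next lemma shows that the effort spent on learning does not grow with $T$. Let
\[
\nu(x)=\min\{n\in\mathbb{N}:\CB(n)<x\},\qquad
R=\sum_{j\ne W}\Delta_{j,W}\,\nu(\Delta_{j,W}/2),\qquad t_1=\lceil14K/\sqrt\delta\,\rceil.
\]

\begin{lem}\label{lem:learn}
On $\cE$, the SCB attack has the following properties.
\begin{enumerate}
\item[(a)] Suppression selects an arm $j\ne W$ at most $\nu(\Delta_{j,W}/2)$ times. Promotion selects an arm $j$ with $\mu_j<\mu_O$ at most $\nu(\Delta_{O,j}/2)$ times.
\item[(b)] A low arm has $\mu_i<\mu_K$ and stays low. A high arm has $\mu_i>\mu_K$ and stays high.
\item[(c)] $\min_iN_i(t)\to\infty$ uniformly on $\cE$. There is a constant $t_0>K$ such that no arm with $\mu_i\ne\mu_K$ is unresolved in a round $t\ge t_0$.
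\item[(d)] $u_K(t)\ge\bar\mu_K(t-1)$ for all $t\ge t_1$.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix~\ref{app:learn}.\end{proof}

A lower bound on the index of the target limits the pulls of every other arm. Define
\begin{equation}
h(T,x)=1+\frac{\big(3\sigma\sqrt{\log T}+\sqrt{g(T)}+D\big)^2}{x^2}+\frac{2R}{x}.
\end{equation}

\begin{lem}\label{lem:count}
On $\cE$, suppose that $I_t=i\ne K$ in a round $t>K$. Let $\theta=\mu_i$ if $i$ is low in that round, and $\theta=\mu_W$ otherwise. If $u_K(t)\ge\theta+x$ with $x>0$, then $N_i(t)\le h(t,x)$.
\end{lem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{theorem}\label{thm:upper}
Let $\Delta>0$. On $\cE$, and hence with probability at least $1-\delta$, the SCB attack satisfies, for all $T\ge K$ simultaneously,
\begin{align}
C(T)&\le m\,h(T,\Delta)+(K-1-m)\,h(\min\{T,t_0\},\Delta)+t_1,\label{eq:cost}\\
T-N_K(T)&\le m\,h(T,\Delta)+\sum_{i:\mu_i<\mu_K}h(T,\Delta_{K,i})+t_1.\label{eq:pulls}
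\end{align}
In particular, $N_K(T)=T-\mathcal{O}(\log T)$ and
\[
C(T)\le\frac{9m\sigma^2\log T}{\Delta^2}+\mathcal{O}\big(\sqrt{\log T\log\log T}\big).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

For comparison, the bound in Theorem~1 of~\cite{liulai} equals $(\Gamma+o(1))\sigma^2\log T/\Delta^2$, where
\begin{equation}\label{eq:old}
\Gamma=\frac{K-1}{4}\left(3+2\sqrt K+\sqrt{(3+2\sqrt K)^2+64\sum_{j\ne W}\frac{\Delta}{\Delta_{j,W}}}\right)^2.
\end{equation}
Theorem~\ref{thm:upper} replaces $\Gamma$ by $9m$. Since low arms are left alone, \eqref{eq:pulls} can be large when an arm lies just below the target. An attacker who cares about these pulls can suppress every non-target pull after round $K$, which is the LCB attack with our confidence bounds. The same proof, with $\theta=\mu_W$ throughout, then bounds both $C(T)$ and $T-N_K(T)$ by $(K-1)h(T,\Delta)+t_1$.

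\subsection{Optimality of the attack}
The lower bounds start from a condition that holds whenever the target is selected, under any attack.

\begin{lem}\label{lem:nec}
On $\cE_1$, consider any sequence of attacker actions and a round $t>K$ with $I_t=K$. Put $q_\pm=3\sigma\sqrt{\log t}\pm\sqrt{Kg(t)}$, and let
\begin{equation}\label{eq:eta}
\eta\ge\frac{D\,C_K(t-1)}{N_K(t-1)}+\frac{q_+}{\sqrt{N_K(t-1)}}.
\end{equation}
Then each $i\ne K$ has $u_i(t)\le\mu_K+\eta$. Moreover, with $N=N_i(t-1)$ and $a=C_i(t-1)$,
\begin{equation}\label{eq:nec}
(N-a)(\Delta_{i,K}-\eta)+q_-\sqrt N\le a(\Delta+\eta).
\end{equation}
\end{lem}
\begin{proof}See Appendix~\ref{app:nec}.\end{proof}

This lemma is enough to identify the leading term. To reach an additive constant, we tie both the clairvoyant cost and our cost to the same random walks. Let $\Delta>0$ and $n_0=\lceil n_T/2\rceil$. For $i\in H$ define
\[
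\varphi(n)=3\sigma\sqrt{n\log T}-\Delta n,\qquad F_i(n)=Z_{i,W}(n)+\varphi(n),\qquad
\tau_i(y)=\min\{n\ge n_0:F_i(n)\le y\}.
\]
Thus $\mu_K+F_i(n)/n$ is the index of arm $i$ in round $T$ if it has had $n$ pulls, all redirected to $W$. Also let $\gamma=\frac12\min_{j\ne W}\Delta_{j,W}$ and $G(y)=1+8y/\Delta+128\sigma^2/\Delta^2$.

\begin{lem}\label{lem:walk}
Let $\Delta>0$ and $i\in H$.
\begin{enumerate}
\item[(a)] For $x\le y$, $\mathbb{E}[\tau_i(x)-\tau_i(y)]\le G(y-x)$.
\item[(b)] For $y,b\ge0$, let $\mathcal{A}_i(y,b)$ be the event that some $n\ge n_0$ and $k\ge1$ satisfy
\[
0\le F_i(n)\le y+\Delta k\quad\text{and}\quad Z_{i,W}(n+k)-Z_{i,W}(n)>\gamma k+b.
\]
Then $\PP(\mathcal{A}_i(y,b))\le e^{-\gamma b/\sigma^2}\sum_{k\ge1}G(y+\Delta k)\,e^{-\gamma^2k/(2\sigma^2)}$.
\item[(c)] As $T\to\infty$, $(\tau_i(0)-n_T)/\sqrt{n_T}$ converges in distribution to $\mathcal{N}(0,4v^2/\Delta^2)$.
\end{enumerate}
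\end{lem}
\begin{proof}See Appendix~\ref{app:walk}.\end{proof}

The bounds in (a) and (b) do not depend on $T$. Part (b) controls what a clairvoyant attacker gains by switching to another arm just before a run of large rewards from $W$. Part (c) is a first-passage limit theorem of a classical type~\cite{siegmund}. We can now state the main result.

\begin{theorem}\label{thm:add}
Let $\Delta>0$ and $\rho\in(0,1)$, and suppose that there is no tie. There are constants $B$ and $T_0$ such that, for each $T\ge T_0$, with probability at least $1-2\delta$ the SCB attack has $N_K(T)\ge T-B\log T$ and
\begin{equation}\label{eq:add}
C^*(\rho T,T)\le C(T)\le C^*(\rho T,T)+B.
\end{equation}
If there is a tie, the same holds for $\rho\in(1/2,1)$, with $B(\log T)^{1/3}$ in place of $B$ in~\eqref{eq:add}.
\end{theorem}

\begin{theorem}\label{thm:clt}
In both cases of Theorem~\ref{thm:add}, as $T\to\infty$,
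\begin{equation}
\frac{1}{\sqrt{\log T}}\left(C^*(\rho T,T)-\frac{9m\sigma^2\log T}{\Delta^2}\right)
\xrightarrow{\ d\ }\mathcal{N}\left(0,\frac{36\,m\sigma^2v^2}{\Delta^4}\right).
\end{equation}
\end{theorem}
\begin{proof}Both theorems are proved in Appendix~\ref{app:add}.\end{proof}

Together they give the following statement about budgets, where $\Phi$ is the standard normal distribution function.

\begin{corollary}
In the setting of Theorem~\ref{thm:add}, let $m\ge1$, $v>0$ and $p\in(0,1)$. Call a run successful if $N_K(T)\ge\rho T$ and
\[
C(T)\le\frac{9m\sigma^2\log T+6\sigma v\,\Phi^{-1}(p)\sqrt{m\log T}}{\Delta^2}.
\]
Every attack succeeds with probability at most $p+o(1)$. The SCB attack succeeds with probability at least $p-2\delta-o(1)$.
\end{corollary}

\subsection{Attacks when the target arm is the worst arm}
Now let $K=W$, and define
\begin{equation}
\psi(x)=\left(\frac{18(K-1)\sigma^2x^2\log x}{D^2}\right)^{1/3}.
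\end{equation}

\begin{theorem}\label{thm:worst}
Let $K=W$. On $\cE$, and hence with probability at least $1-\delta$, the following hold as $T\to\infty$.
\begin{enumerate}
\item[(a)] The SCB attack has $C(T)\le(\frac32+o(1))\psi(T)$ and $T-N_K(T)\le(\frac12+o(1))\psi(T)$.
\item[(b)] Let $M=M_T\le T$ be integers with $M/\log T\to\infty$. Then $C^*(M,T)\ge(\frac32-o(1))\psi(M)$.
\item[(c)] If also $\limsup M/T<1$, then the SCB attack, stopped at the $M$-th target pull, obtains $N_K(T)\ge M$ at a cost of at most $(\frac32+o(1))\psi(M)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:worst}.\end{proof}

\begin{corollary}\label{cor:worst}
Let $K=W$, and let the budget $A=A_T$ satisfy $A=\Omega(\log T)$ and $A=o(\psi(T))$. On $\cE$, the largest number of target pulls that can be obtained at cost at most $A$ is $(1+o(1))M_A$, where
\[
M_A=\frac{D}{27\sigma}\sqrt{\frac{8A^3}{(K-1)\log A}}.
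\]
\end{corollary}
\begin{proof}
We have $\frac32\psi(M_A)\sim A$, $M_A/\log T\to\infty$ and $M_A=o(T)$. For any fixed $\epsilon\in(0,1)$, apply part (b) to $\lceil(1+\epsilon)M_A\rceil$ and part (c) to $\lceil(1-\epsilon)M_A\rceil$.
\end{proof}

For a logarithmic budget, Theorem~2 of~\cite{liulai} limits the number of target pulls to $T-\Omega(T^\alpha)$. Corollary~\ref{cor:worst} shows that the true number is polylogarithmic.

\section{Numerical Comparison}\label{sec:num}
The table below evaluates the coefficient of $\sigma^2\log T/\Delta^2$ for two ten-armed bandits from~\cite{liulai}. The target is the last arm.
\begin{center}
\begin{tabular}{lccc}
\hline
Mean rewards & $\Gamma$ in~\eqref{eq:old} & Suppressing all arms, $9(K-1)$ & Optimum, $9m$\\
\hline
$(1,.9,.8,.7,.6,.5,.4,.3,.1,.2)$ & $1486$ & $81$ & $72$\\
$(1,.8,.9,.5,.2,.3,.1,.4,.7,.6)$ & $3750$ & $81$ & $36$\\
\hline
\end{tabular}
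\end{center}
These are rounded values of the formulas, not simulations. At moderate horizons the lower-order terms in~\eqref{eq:cost} are not negligible.

\section{Conclusion}\label{sec:con}
We have determined the cost of action manipulation against UCB. For a target that is not the worst arm, we have found the first two terms of the minimum cost. In the absence of ties, ignorance of the means, the horizon and the future rewards costs the attacker only a constant. For the worst arm, the same attack achieves the optimal leading term. Our optimality results hold for a fixed bandit as $T$ grows, and we have not optimized the dependence of $B$ and $T_0$ on the gaps and on $\delta$.

\appendices

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}
Let $(\xi_s)$ be adapted and conditionally $\sigma^2$-sub-Gaussian with conditional mean zero, and let $e_s\in\{0,1\}$ be predictable. Put $S_t=\sum_{s\le t}e_s\xi_s$ and $V_t=\sum_{s\le t}e_s$. The process $\exp(\lambda S_t-\lambda^2\sigma^2V_t/2)$ is a supermartingale. Ville's maximal inequality with $\lambda=2a/\sigma^2$ gives
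\begin{equation}\label{eq:ville}
\PP(\exists t:S_t\ge aV_t+y)\le e^{-2ay/\sigma^2}\qquad(a,y>0).
\end{equation}
For $k\ge1$, let $x_k^2=2^{k+1}\sigma^2\log(8K^2k^2/\delta)$. Applying~\eqref{eq:ville} to $\pm S_t$ with $a=x_k/2^{k+1}$ and $y=x_k/2$ yields
\[
\PP(\exists t:V_t\le2^k,\ |S_t|\ge x_k)\le\frac{\delta}{4K^2k^2}.
\]
If $2^{k-1}\le n<2^k$, then $x_k^2\le ng(n)$. Summing over $k$, we find that $|S_t|\le\sqrt{V_tg(V_t)}$ whenever $V_t\ge1$, except with probability at most $\delta/(2K^2)$.

Apply this to the $K^2$ walks $Z_{i,j}$. Apply it also to $\xi_s=r_s-\mu_{I_s^0}$ with $e_s=\mathbf{1}\{I_s^0=i\}$ and with $e_s=\mathbf{1}\{I_s=i\}$, in the filtration that reveals $I_s$ and $I_s^0$ before $r_s$. There are $K^2+2K\le2K^2$ sequences in all, so a union bound completes the proof.

\section{Proof of Lemma~\ref{lem:learn}}\label{app:learn}
On $\cE$, for all $j$ and all $t>K$,
\begin{equation}\label{eq:int}
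\mu_j-2\CB(N_j^0(t-1))\le L_j(t)\le\mu_j\le U_j(t)\le\mu_j+2\CB(N_j^0(t-1)).
\end{equation}

(a) If suppression selects $j\ne W$ in round $t$, then $L_j(t)\le L_W(t)\le\mu_W$. By~\eqref{eq:int}, $\CB(N_j^0(t-1))\ge\Delta_{j,W}/2$, so $N_j^0(t-1)<\nu(\Delta_{j,W}/2)$. Each such round increases $N_j^0$, which proves the first claim. For promotion, argue in the same way from $U_j(t)\ge\mu_O$.

(b) Correctness follows from~\eqref{eq:int}. The labels persist because $L_j$ is nondecreasing and $U_j$ is nonincreasing.

(c) Let $t\ge2K^2$. Choose $j$ with $N_j(t)\ge t/K$, and let $s\le t$ be the round of its last pull. Then $s\ge t/K>K$ and $N_j(s-1)\ge t/K-1$. For every $i$, the inequality $u_i(s)\le u_j(s)$ gives
\[
3\sigma\sqrt{\frac{\log(t/K)}{N_i(t)}}\le D+2\CB(1)+3\sigma\sqrt{\frac{\log t}{t/K-1}}.
\]
The right side is bounded, so $\min_iN_i(t)=\Omega(\log t)$.

Suppose that $i$ is unresolved in round $t$. By (b), it has never been low or high, so there has been no promotion. Hence $N_K^0(t-1)\ge N_K(t-1)$ and $N_i^0(t-1)\ge\lfloor N_i(t-1)^{1/3}\rfloor$. The confidence intervals of $i$ and $K$ intersect, so
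\[
|\Delta_{i,K}|\le2\CB(N_i^0(t-1))+2\CB(N_K^0(t-1)).
\]
The right side tends to zero uniformly. If $\mu_i\ne\mu_K$, this is impossible beyond a deterministic round $t_0$.

(d) We have $(\log_22t)^2\le22\,t^{1/4}$ for $t\ge1$; the ratio of the two sides is largest at $2t=e^8$. For $t\ge t_1$ we also have $176K^2/\delta\le t^2$. Hence $g(t)\le4\sigma^2\log t^{9/4}=9\sigma^2\log t$. The bonus of arm $K$ in~\eqref{eq:ucb} is therefore at least $\CB(N_K(t-1))$, and the claim follows from $\cE_2$.

\section{Proofs of Lemma~\ref{lem:count} and Theorem~\ref{thm:upper}}\label{app:upper}
For Lemma~\ref{lem:count}, let $n=N_i(t-1)$, and consider the sum $n(\bar\mu_i(t-1)-\theta)$ of the terms $\mu_{I_s^0}-\theta$ over the earlier pulls of $i$. Since $\theta\ge\mu_W$, the suppressions contribute at most $R$, by Lemma~\ref{lem:learn}(a). If $i$ is low, the passes contribute zero. Otherwise $i$ has never been low, so at most $n^{1/3}$ of its pulls were passed, including the initial one, and each contributes at most $D$. In both cases
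\[
n(\bar\mu_i(t-1)-\theta)\le R+D\sqrt n.
\]
Put $Q=3\sigma\sqrt{\log t}+\sqrt{g(t)}+D$. From $u_i(t)\ge u_K(t)\ge\theta+x$ and $\cE_2$ we obtain
\[
xn\le R+Q\sqrt n\le R+\frac{xn}{2}+\frac{Q^2}{2x}.
\]
Thus $N_i(t)=n+1\le h(t,x)$, which proves the lemma.

For Theorem~\ref{thm:upper}, note that $W\ne K$ and that $W$ is never high. So there is no promotion, $C_K(T)=0$, and Lemma~\ref{lem:learn}(d) gives $u_K(t)\ge\mu_K$ for $t\ge t_1$.

For an arm $i\ne K$ that is suppressed at least once, let $t\le T$ be the last round in which this happens. The arms with $t<t_1$ together cost at most $t_1$. If $t\ge t_1$, then $i$ is not low in round $t$, and Lemma~\ref{lem:count} gives $C_i(T)\le N_i(t)\le h(t,\Delta)$. If $i\notin H$, then also $t<t_0$. Since $h$ increases in its first argument, \eqref{eq:cost} follows.

For~\eqref{eq:pulls}, use the last pull of $i$ instead. Lemma~\ref{lem:count} applies with $x=\Delta$ if $i\in H$, because such an arm is never low. It applies with $x=\Delta_{K,i}$ if $\mu_i<\mu_K$, because $\theta\le\mu_i$.

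\section{Proof of Lemma~\ref{lem:nec}}\label{app:nec}
On $\cE_1$, the Cauchy--Schwarz inequality gives, for every arm $i$,
\[
\Big|\sum_jZ_{i,j}(N_{i,j}(t-1))\Big|\le\sqrt{KN_i(t-1)g(t)}.
\]
Each attacked pull of $K$ has mean at most $\mu_K+D$. So~\eqref{eq:table} gives $u_K(t)\le\mu_K+\eta$, and $u_i(t)\le u_K(t)$ because $I_t=K$. Each attacked pull of $i$ has mean at least $\mu_W$. Using~\eqref{eq:table} again,
\[
(N-a)\mu_i+a\mu_W+q_-\sqrt N\le Nu_i(t)\le N(\mu_K+\eta).
\]
Rearranging gives~\eqref{eq:nec}.

\section{Proof of Lemma~\ref{lem:walk}}\label{app:walk}
We drop the subscripts $i$ and $W$. Since $\varphi'(n)=\frac\Delta2\sqrt{n_T/n}-\Delta$, we have
\begin{equation}\label{eq:slope}
\varphi'\ge-\Delta\ \text{ on }(0,\infty),\qquad\varphi'\le-\Delta/4\ \text{ on }[n_0,\infty).
\end{equation}
Each $\tau(y)$ is a stopping time, and it is almost surely finite because $F(n)/n\to-\Delta$. So $Z'(k)=Z(\tau(y)+k)-Z(\tau(y))$ is a walk with the same law as $Z$. By~\eqref{eq:slope},
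\begin{equation}\label{eq:after}
F(\tau(y)+k)\le y+Z'(k)-\Delta k/4.
\end{equation}

(a) If $k>8(y-x)/\Delta$, then $F(\tau(y)+k)\ge x$ requires $Z'(k)\ge\Delta k/8$. This has probability at most $e^{-\Delta^2k/(128\sigma^2)}$. Summing over $k\ge0$ gives
\begin{equation}\label{eq:green}
\mathbb{E}\,|\{n\ge\tau(y):F(n)\ge x\}|\le G(y-x).
\end{equation}
The set in~\eqref{eq:green} contains every $n$ with $\tau(y)\le n<\tau(x)$, which proves (a).

(b) Fix $k\ge1$. Any $n\ge n_0$ with $F(n)\le y+\Delta k$ has $n\ge\tau(y+\Delta k)$. Hence~\eqref{eq:green} gives
\[
\sum_{n\ge n_0}\PP(0\le F(n)\le y+\Delta k)\le G(y+\Delta k).
\]
The increment $Z(n+k)-Z(n)$ is independent of $F(n)$. It exceeds $\gamma k+b$ with probability at most
\[
e^{-(\gamma k+b)^2/(2\sigma^2k)}\le e^{-\gamma b/\sigma^2}e^{-\gamma^2k/(2\sigma^2)}.
\]
A union bound over $n$ and $k$ proves (b).

(c) Fix $z\in\mathbb{R}$, with $z\ne0$ if $v=0$, and let $n=\lfloor n_T+z\sqrt{n_T}\rfloor$. Then $n\ge n_0$ for large $T$, and $\varphi(n)/\sqrt{n_T}\to-\Delta z/2$. By the central limit theorem, $F(n)/\sqrt{n_T}$ converges in distribution to $vY-\Delta z/2$, where $Y$ is standard normal. By~\eqref{eq:after} and~\eqref{eq:ville}, for any $w>0$,
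\[
\PP(F(n)\le0)\le\PP(\tau(0)\le n)\le\PP(F(n)\le w)+e^{-\Delta w/(2\sigma^2)}.
\]
With $w=n_T^{1/4}$, both outer terms tend to $\PP(2vY/\Delta\le z)$.

\section{Proofs of Theorems~\ref{thm:add} and~\ref{thm:clt}}\label{app:add}
Let $\kappa_T=1$ if there is no tie, and $\kappa_T=(\log T)^{1/3}$ otherwise. In Steps 1--4 we work on $\cE$ and take $T$ large. By Theorem~\ref{thm:upper}, the SCB attack has $N_K(T)\ge T-\mathcal{O}(\log T)\ge\rho T$. Therefore $C^*(\rho T,T)\le C(T)=\mathcal{O}(\log T)$.

For any run, any arm $i$ and any round $t>K$, write $N=N_i(t-1)$ and $\ell_j=N_{i,j}(t-1)$. By~\eqref{eq:table},
\begin{equation}\label{eq:index}
N(u_i(t)-\mu_K)=\sum_j\big[Z_{i,j}(\ell_j)+\Delta_{j,K}\ell_j\big]+3\sigma\sqrt{N\log t}.
\end{equation}

\emph{Step 1: an upper bound for the SCB attack.}
Let $i\in H$. By Lemma~\ref{lem:learn}(a), only $\mathcal{O}(1)$ suppressions select an arm other than $W$. The number of passed pulls of $i$ is at most $t_0$ if $\mu_i>\mu_K$. If $\mu_i=\mu_K$, it is at most $N_i(T)^{1/3}=\mathcal{O}((\log T)^{1/3})$. So only $\mathcal{O}(\kappa_T)$ pulls of $i$ up to round $T$ are not sent to $W$.

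Suppose that $i$ is pulled in a round $t\le T$ with $n:=\ell_W\ge n_0$. Then $t>n_0\ge t_1$, so $u_i(t)\ge u_K(t)\ge\mu_K$. In~\eqref{eq:index}, the terms with $j\ne W$ sum to $\mathcal{O}(\kappa_T)$ by $\cE_1$. Also, since $n\ge n_T/2$,
\[
3\sigma\sqrt{\log T}\,(\sqrt N-\sqrt n)\le\Delta(N-n)=\mathcal{O}(\kappa_T).
\]
It follows that $F_i(n)>-y_0\kappa_T$ for a constant $y_0>0$. Hence $i$ is not pulled again by round $T$ once $N_{i,W}$ reaches $\tau_i(-y_0\kappa_T)$. The arms outside $H$ together cost at most $t_0$. Thus
\begin{equation}\label{eq:up}
C(T)\le\sum_{i\in H}\tau_i(-y_0\kappa_T)+\mathcal{O}(\kappa_T).
\end{equation}

\emph{Step 2: a first-order bound for the clairvoyant attacker.}
In Steps 2--4, all counts refer to a sequence that attains $C^*(\rho T,T)$. Let $t$ be the last round with $I_t=K$. Then $t\ge\rho T$, $N_K(t-1)\ge\rho T-1$ and $C_K(t-1)=\mathcal{O}(\log T)$. So Lemma~\ref{lem:nec} applies with
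\[
\eta=(1+o(1))\,3\sigma\sqrt{\frac{\log T}{\rho T}},\qquad q_-=(1-o(1))\,3\sigma\sqrt{\log T}.
\]
Fix $i\in H$, and let $a=C_i(t-1)=\mathcal{O}(\log T)$. Since $\Delta_{i,K}\ge0$, \eqref{eq:nec} implies
\begin{equation}\label{eq:weak}
q_-\sqrt N\le a\Delta+N\eta.
\end{equation}
We claim that $N=\mathcal{O}(\log T)$. If $\Delta_{i,K}>0$, then~\eqref{eq:nec} gives $N-a=\mathcal{O}(a)$. If $\Delta_{i,K}=0$, then $\rho>1/2$, and $N\le(1-\rho)T$ gives
\[
N\eta\le(1+o(1))\sqrt{(1-\rho)/\rho}\;q_-\sqrt N.
\]
As $(1-\rho)/\rho<1$, \eqref{eq:weak} yields $q_-\sqrt N=\mathcal{O}(a)$, and the claim follows.

Consequently $N\eta=o(1)$. Since $N\ge\max\{a,1\}$, \eqref{eq:weak} first forces $a\ge1$ and then gives
\begin{equation}\label{eq:first}
a\ge(1-o(1))n_T.
\end{equation}

\emph{Step 3: reduction to the walk of the worst arm.}
By Lemma~\ref{lem:nec}, the left side of~\eqref{eq:index} is at most $N\eta=o(1)$. Replacing $\log t$ by $\log T$ changes the right side by at most $3\sigma\sqrt{N/\log T}\,\log(1/\rho)=\mathcal{O}(1)$. Note that $i\ne W$, $\ell_i=N-a$ and $\sum_{j\ne i}\ell_j=a$. Put $n=\ell_W$, and use $\Delta_{j,K}=\Delta_{j,W}-\Delta$ for $j\ne i$. We obtain
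\begin{align*}
Z_{i,W}(n)+\varphi(a)&+\sum_{j\ne i,W}\big[Z_{i,j}(\ell_j)+\Delta_{j,W}\ell_j\big]\\
&+\Big[Z_{i,i}(\ell_i)+\Delta_{i,K}\ell_i+3\sigma\sqrt{\log T}\,(\sqrt N-\sqrt a)\Big]\le\mathcal{O}(1).
\end{align*}
For each fixed $\epsilon>0$, the function $\epsilon\ell-\sqrt{\ell g(\ell)}$ is bounded below. So, on $\cE_1$, each bracket in the sum is at least $\gamma\ell_j-\mathcal{O}(1)$. Since $N=\mathcal{O}(\log T)$,
\[
3\sigma\sqrt{\log T}\,(\sqrt N-\sqrt a)\ge\frac{3\sigma}{2}\sqrt{\frac{\log T}{N}}\;\ell_i\ge\epsilon\ell_i
\]
for a constant $\epsilon>0$. So the last bracket is at least $-\mathcal{O}(1)$. Hence there is a constant $y_1\ge0$ with
\begin{equation}\label{eq:key}
Z_{i,W}(n)+\gamma(a-n)+\varphi(a)\le y_1.
\end{equation}

\emph{Step 4: a first-passage lower bound.}
Let $b\ge0$. We show that $a\ge\tau_i(y_1+b)$ outside $\mathcal{A}_i(y_1,b)$. This is clear if $a\ge\tau_i(0)$, so assume $a<\tau_i(0)$.

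On $\cE_1$, $F_i$ is nonpositive at $\lceil(3\sigma\sqrt{\log T}+\sqrt{g(T)})^2/\Delta^2\rceil$. Hence $\tau_i(0)\le(1+o(1))n_T$, and~\eqref{eq:first} gives $a=(1+o(1))n_T$. It follows that $\varphi(a)=o(\log T)$ and $|Z_{i,W}(n)|\le\sqrt{ag(a)}=o(\log T)$. By~\eqref{eq:key}, $k:=a-n=o(\log T)$. Therefore $n_0\le n\le a<\tau_i(0)$, and in particular $F_i(n)>0$. On the other hand, \eqref{eq:key} and~\eqref{eq:slope} give
\[
F_i(n)\le y_1+\varphi(n)-\varphi(a)\le y_1+\Delta k.
\]
Outside $\mathcal{A}_i(y_1,b)$ we conclude that $Z_{i,W}(a)-Z_{i,W}(n)\le\gamma k+b$; this is trivial if $k=0$. Adding~\eqref{eq:key} gives $F_i(a)\le y_1+b$, as required. Thus, outside $\bigcup_{i\in H}\mathcal{A}_i(y_1,b)$,
\begin{equation}\label{eq:low}
C^*(\rho T,T)\ge\sum_{i\in H}\tau_i(y_1+b).
\end{equation}

\emph{Step 5: conclusion.}
By Lemma~\ref{lem:walk}(b), we can choose $b$ independently of $T$ so that $\bigcup_{i\in H}\mathcal{A}_i(y_1,b)$ has probability at most $\delta/2$. By Lemma~\ref{lem:walk}(a) and Markov's inequality, with probability at least $1-\delta/2$,
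\[
\sum_{i\in H}\big[\tau_i(-y_0\kappa_T)-\tau_i(y_1+b)\big]\le\frac{2m}{\delta}\,G(y_1+b+y_0\kappa_T)=\mathcal{O}(\kappa_T).
\]
Combine this with~\eqref{eq:up}, \eqref{eq:low} and Lemma~\ref{lem:conc}. With probability at least $1-2\delta$, the event $\cE$ holds and the three numbers
\[
C^*(\rho T,T),\qquad C(T),\qquad\sum_{i\in H}\tau_i(0)
\]
lie in one interval of length $\mathcal{O}(\kappa_T)$. This proves Theorem~\ref{thm:add}.

The first and third numbers do not depend on $\delta$, which is arbitrary. Since $\kappa_T=o(\sqrt{\log T})$, their difference divided by $\sqrt{\log T}$ tends to zero in probability. The variables $\tau_i(0)$, $i\in H$, are independent, because they use disjoint parts of the table. Theorem~\ref{thm:clt} now follows from Lemma~\ref{lem:walk}(c), as $4mv^2n_T/\Delta^2=36m\sigma^2v^2\log T/\Delta^4$.

\section{Proof of Theorem~\ref{thm:worst}}\label{app:worst}
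(a) Let $P(n)$ be the number of promotions among the first $n$ target pulls. By~\eqref{eq:int}, $D\le\hat D_t\le D+4\CB(1)$, and $\hat D_t$ is nonincreasing. The $n$-th target pull, made in round $t$, is promoted only if
\begin{equation}\label{eq:rule}
P(n-1)<(D/\hat D_t)^{2/3}\psi(n).
\end{equation}
Hence $P(n)\le\psi(n)+1$. For $n\ge t_0$ all non-target arms are high, so~\eqref{eq:rule} is also sufficient.

Let $n$ be so large that $n/2\ge t_0$, $\psi(n)\le n/2$, and $\psi'\le1$ on $[n/2,\infty)$. Suppose that $(D/\hat D_t)^{2/3}\ge\beta$, where $0<\beta\le1$, at all target pulls numbered in $(n/2,n]$. We claim that
\begin{equation}\label{eq:track}
P(n)\ge\beta\psi(n).
\end{equation}
If all these pulls are promoted, then $P(n)\ge n/2\ge\psi(n)$. Otherwise, let $k$ be the number of the last one that is not. Then $P(n)\ge\beta\psi(k)+n-k\ge\beta\psi(n)$.

Apply~\eqref{eq:track} with $\beta=(D/(D+4\CB(1)))^{2/3}$. This shows that $P(n)\to\infty$, and clearly $n-P(n)\to\infty$. Some arm $j$ receives at least $P(n)/K$ of the first $P(n)$ promotions. At the last of these, it has the largest upper bound and, counting its initial pull, at least $P(n)/K$ samples. Arm $K$ receives at least $n-P(n)$ samples from passes. By~\eqref{eq:int}, for large $n$ and every round $t$ after the $n$-th target pull,
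\[
\hat D_t\le D+2\CB(P(n)/K)+2\CB(n-P(n))=D+o(1).
\]
A second use of~\eqref{eq:track} gives $P(n)=(1+o(1))\psi(n)$.

Now let $\sqrt T\le t\le T$ and $n=N_K(t-1)$. By Lemma~\ref{lem:learn}(c), $n\to\infty$ uniformly as $T\to\infty$. All but $\mathcal{O}(1)$ promotions select an arm of mean $\mu_O$, and no arm has mean below $\mu_K$. Since $\psi(n)/n$ decreases for $n\ge3$, Lemma~\ref{lem:learn}(d) gives
\[
u_K(t)-\mu_K\ge\frac{D\,P(n)-\mathcal{O}(1)}{n}\ge x_T,\qquad x_T=(1-o(1))\frac{D\psi(T)}{T}.
\]
Apply Lemma~\ref{lem:count}, with $\theta=\mu_W=\mu_K$, at the last pull of each non-target arm. The arms whose last pull precedes round $\sqrt T$ have at most $\sqrt T$ pulls in total. Therefore
\[
T-N_K(T)\le\sqrt T+(K-1)h(T,x_T)=(1+o(1))\frac{9(K-1)\sigma^2T^2\log T}{D^2\psi(T)^2}=\Big(\frac12+o(1)\Big)\psi(T).
\]
The cost is at most this number plus $\psi(T)+1$, which proves (a).

(b) Consider any sequence with $N_K(T)\ge M$. We may assume that its cost is at most $2\psi(M)=o(M)$. Let $t\in[M,T]$ be the round of the $M$-th target pull, and apply Lemma~\ref{lem:nec} with equality in~\eqref{eq:eta}. Since $M/\log T\to\infty$, we have $\eta\to0$. So $\Delta_{i,K}\ge\eta$ for all $i\ne K$ when $T$ is large. As $\Delta=0$, \eqref{eq:nec} gives $q_-\sqrt N\le a\eta$. Together with $N\ge\max\{a,1\}$, this shows that $C_i(t-1)\ge q_-^2/\eta^2$ for each $i\ne K$.

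Put $x=C_K(t-1)+3\sigma\sqrt{M\log M}/D$. Since $q_\pm=(1+o(1))3\sigma\sqrt{\log t}$ and $t\ge M$,
\[
\frac{\eta}{q_-}\le(1+o(1))\left(\frac{D\,C_K(t-1)}{3\sigma M\sqrt{\log M}}+\frac1{\sqrt M}\right)=(1+o(1))\frac{Dx}{3\sigma M\sqrt{\log M}}.
\]
Adding the costs of all arms gives
\[
C(T)\ge(1-o(1))\left(x+\frac{\psi(M)^3}{2x^2}\right)-\frac{3\sigma\sqrt{M\log M}}{D}.
\]
The expression in the large parentheses is smallest at $x=\psi(M)$, where it equals $\frac32\psi(M)$. The last term is $o(\psi(M))$. This proves (b).

(c) By (a), the $M$-th target pull occurs by a round $T'=(1+o(1))M$, and $T'\le T$ for large $T$. The cost up to that round is at most $(\frac32+o(1))\psi(T')=(\frac32+o(1))\psi(M)$.

\end{document}
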